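\documentclass[review]{elsarticle}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\begin{frontmatter}

\title{A short proof of strong convergence of modified inertial Mann algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of strong convergence of the inertial Mann Halpern algorithm of Tan, Zhou and Li, and deduce the viscosity version. The proof rests on one norm identity and completeness. It needs no weak topology, no subsequences and no bound on the iterates. The original statement omits a hypothesis and is false as printed. We prove it under an additional condition that is necessary and sufficient, and that holds whenever the relaxation parameters stay away from $0$ and $1$.
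\end{abstract}

\begin{keyword}
Halpern algorithm \sep Viscosity algorithm \sep Inertial algorithm \sep Approximate fixed point \sep Strong convergence
\MSC[2010] 47H09 \sep 47J25
\end{keyword}

\end{frontmatter}

\section{Introduction-Preliminaries}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is closed and convex, and $T:C\to C$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ on $C$. We assume that the closed convex set $\Fix(T)=\{x\in C:Tx=x\}$ is nonempty, and write $P_{\Fix(T)}u$ for its point nearest to $u$.

The problem is to approximate this point in norm. Mann's iteration converges only weakly in general, and Halpern's remedy \cite{halpern} is to pull each iterate towards an anchor $u\in C$. Kim and Xu \cite{kimxu} combined the two steps:
\begin{equation}\label{KX}
x_{n+1}=\nu_nu+(1-\nu_n)\bigl(\psi_nx_n+(1-\psi_n)Tx_n\bigr),\quad n\ge0 .
\end{equation}
Their hypotheses include $\psi_n\to0$ and $\sum|\nu_{n+1}-\nu_n|<\infty$. For averaged mappings, Chidume and Chidume \cite{chidume} and Suzuki \cite{suzuki} showed that $\nu_n\to0$ and $\sum\nu_n=\infty$ are enough. For variable $\psi_n$ bounded away from $0$ and $1$, see Yao, Chen and Yao \cite{yao} and Kanzow and Shehu \cite{kanzow}.

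In 2020, Tan, Zhou and Li \cite{tzl} added an inertial step. Given $x_{-1},x_0\in C$ and $\psi_n,\nu_n\in(0,1)$, they set
\begin{equation}\label{alg}
\left\{\begin{array}{l}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=\psi_nw_n+(1-\psi_n)Tw_n,\\
x_{n+1}=\nu_nu+(1-\nu_n)y_n,\quad n\ge0.
\end{array}\right.
\end{equation}
The scheme presupposes $w_n\in C$, and so do we; this is automatic when $C=H$. Their main theorem \cite[Theorem 2.1]{tzl} asserts that $x_n\to P_{\Fix(T)}u$ under the conditions
\begin{enumerate}[(D1)]
\item $\nu_n\to0$ and $\sum_{n=0}^\infty\nu_n=\infty$;
\item $\frac{\delta_n}{\nu_n}\|x_n-x_{n-1}\|\to0$.
\end{enumerate}
\emph{With no further hypothesis this assertion is false}; see Section \ref{sec:ex}. The proof in \cite{tzl} infers $\|w_n-Tw_n\|\to0$ from $\psi_n(1-\psi_n)\|w_n-Tw_n\|^2\to0$ along a subsequence, tacitly using $\liminf\psi_n(1-\psi_n)>0$. Theorem \ref{main} below proves the assertion under this tacit hypothesis and, by the same argument, in every other instance in which its conclusion is true.

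The usual proofs of such results begin by bounding the iterates. They control the residual by Suzuki's lemma, as in \cite{suzuki}, or by a subsequence lemma of the type introduced by Maing\'e \cite{mainge}, as in \cite{kanzow,tzl}. They must then estimate $\langle u-p,x_{n+1}-p\rangle$, where $p$ is the expected limit. In \cite{tzl} this takes weak compactness, the demiclosedness principle, the variational inequality for the projection and a bound on $\|x_{n+1}-x_n\|$. Proof mining has removed weak compactness from such arguments \cite{kohlenbach,flp}. The closest results of that kind, by Dinis and Pinto \cite{dinis} and Dumitru and Leu\c{s}tean \cite{dumitru}, pass through asymptotic regularity and rates of metastability.

Our proof of Theorem \ref{main} takes none of these steps. Expanding the two convex combinations in \eqref{alg} produces two negative terms, and we keep both. One suffices when $\|w_n-Tw_n\|$ is large, and the other when it is small. The ingredients have precedents. Keeping the negative term of the anchor step is customary in CAT(0) spaces; see Saejung \cite{saejung}. Dividing the residual term by $\nu_n$, and imposing ratio conditions on the parameters, are known devices in work on Halpern-type proximal and splitting methods. The contribution here is to combine them so that the rest of the usual argument can be dropped.

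We use the identity
\begin{equation}\label{id}
\|tx+(1-t)y-z\|^2=t\|x-z\|^2+(1-t)\|y-z\|^2-t(1-t)\|x-y\|^2
\end{equation}
for $x,y,z\in H$ and $t\in[0,1]$, and two elementary lemmas, which we prove in full. The first is well known; see Xu \cite{xu}. The second follows the textbook proof of the projection theorem, with the classical observation that midpoints of approximate fixed points are approximate fixed points (cf.\ \cite{goebel,kohlenbach}).

\begin{lemma}\label{scalar}
Let $a_n,c_n\ge0$, $\gamma_n\in[0,1]$ and $b_n\in\mathbb R$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n+c_n$. If $\sum\gamma_n=\infty$, $\limsup b_n\le0$ and $\sum c_n<\infty$, then $a_n\to0$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose $N$ such that $b_n\le\varepsilon$ for $n\ge N$ and $\sum_{k\ge N}c_k\le\varepsilon$. By induction,
$a_n\le\varepsilon+a_N\prod_{k=N}^{n-1}(1-\gamma_k)+\sum_{k=N}^{n-1}c_k$ for $n\ge N$. The product tends to $0$, so $\limsup a_n\le2\varepsilon$.
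\end{proof}

\begin{lemma}\label{dist}
Fix $u\in C$ and put $d(\varepsilon)=\inf\{\|v-u\|:v\in C,\ \|v-Tv\|\le\varepsilon\}$ for $\varepsilon\ge0$. Then $d(\varepsilon)\to d(0)$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
As $\varepsilon\downarrow0$, $d(\varepsilon)$ increases to some $\ell\le d(0)$. Choose $v_k\in C$ with $\|v_k-Tv_k\|\le1/k$ and $\|v_k-u\|\to\ell$, and let $R=\sup_k\|v_k-u\|$. For $j\ge k$, put $m=\frac12(v_j+v_k)$ and $s=\frac12\|v_j-v_k\|\le R$. Since $T$ is nonexpansive, both $v_j$ and $v_k$ lie within $s+1/k$ of $Tm$. Hence \eqref{id} with $z=Tm$ gives
\[
\|m-Tm\|^2\le(s+1/k)^2-s^2\le(2R+1)/k .
\]
Now \eqref{id} with $z=u$ gives
\[
s^2\le\tfrac12\|v_j-u\|^2+\tfrac12\|v_k-u\|^2-d\bigl(\sqrt{(2R+1)/k}\,\bigr)^2\to0\qquad(j\ge k\to\infty).
\]
So $\{v_k\}$ is Cauchy. Its limit is a fixed point at distance $\ell$ from $u$, whence $\ell\ge d(0)$.
\end{proof}

\section{Inertial Mann Halpern and viscosity algorithms}

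We treat the Halpern algorithm first and then reduce the viscosity algorithm to it. For both, write
\[
\theta_n=\frac{\nu_n}{\psi_n(1-\psi_n)},\qquad r_n=\|w_n-Tw_n\|,\qquad e_n=\frac{\|w_n-x_n\|}{\nu_n}.
\]
Condition (D2) says that $e_n\to0$.

\begin{theorem}\label{main}
Let $\{x_n\}$ be generated by \eqref{alg}, and assume (D1) and (D2). If $\liminf\psi_n(1-\psi_n)>0$, or more generally if $\theta_n\to0$, then $\{x_n\}$ converges strongly to $p=P_{\Fix(T)}u$. For arbitrary $\psi_n\in(0,1)$, it converges strongly to $p$ if and only if
\begin{equation}\tag{D3}
\min\{\theta_n,r_n\}\to0 .
\end{equation}
\end{theorem}

\begin{proof}
It is enough to prove the last statement. If $x_n\to p$, then $w_n\to p$ and $r_n\le2\|w_n-p\|\to0$, so (D3) holds.

Conversely, assume (D3) and let $D=\|u-p\|=d(0)$. Apply \eqref{id} to $x_{n+1}$ and then to $y_n$. Since $\|Tw_n-p\|\le\|w_n-p\|$,
\begin{equation}\label{key}
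\begin{aligned}
\|x_{n+1}-p\|^2&=\nu_nD^2+(1-\nu_n)\|y_n-p\|^2-\nu_n(1-\nu_n)\|y_n-u\|^2\\
&\le(1-\nu_n)\|w_n-p\|^2+\nu_n\bigl(D^2-(1-\nu_n)E_n\bigr),
\end{aligned}
\end{equation}
where
\[
E_n=\|y_n-u\|^2+r_n^2/\theta_n .
\]

Put $\varepsilon_n=\min\{r_n,D\sqrt{\theta_n}\}$, which tends to $0$ by (D3). If $r_n\ge D\sqrt{\theta_n}$, then $\sqrt{E_n}\ge D$. Otherwise $r_n=\varepsilon_n$, and $\|y_n-w_n\|\le r_n$ gives
\[
\sqrt{E_n}\ge\|y_n-u\|\ge\|w_n-u\|-r_n\ge d(\varepsilon_n)-\varepsilon_n .
\]
By Lemma \ref{dist}, therefore, $\liminf E_n\ge D^2$.

Finally, $1-\nu_n\le(1-\nu_n/2)^2$ and the convexity of the square give
\[
(1-\nu_n)\|w_n-p\|^2\le\Bigl(\bigl(1-\tfrac{\nu_n}2\bigr)\|x_n-p\|+\tfrac{\nu_n}2\cdot2e_n\Bigr)^2
\le\bigl(1-\tfrac{\nu_n}2\bigr)\|x_n-p\|^2+2\nu_ne_n^2 .
\]
Insert this in \eqref{key}. Lemma \ref{scalar}, with $\gamma_n=\nu_n/2$, $b_n=4e_n^2+2D^2-2(1-\nu_n)E_n$ and $c_n=0$, yields $\|x_n-p\|^2\to0$.
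\end{proof}

\begin{remark}
The proof uses only that $w_n\in C$ and $e_n\to0$. If the extrapolated point may leave $C$, one can therefore take $w_n=P_C\bigl(x_n+\delta_n(x_n-x_{n-1})\bigr)$, since projecting does not increase the distance to $x_n\in C$. The same applies to the next theorem.
\end{remark}

We turn to the corrected form of the viscosity theorem \cite[Theorem 2.2]{tzl}. The comparison in its proof is Suzuki's \cite{suzukivisc}, and case (b) adapts the standard asymptotic regularity estimate (cf.\ \cite{wittmann,kimxu}).

\begin{theorem}\label{visc}
Let $f:C\to C$ be a contraction with constant $\rho\in[0,1)$, and let $z$ be the fixed point of the contraction $P_{\Fix(T)}\circ f$. Let $\{x_n\}$ be generated by \eqref{alg} with $f(x_n)$ in place of $u$. Assume (D1), (D2) and one of the following:
\begin{enumerate}[(a)]
\item $\theta_n\to0$;
\item $\psi_n\to0$ and $\sum_{n=0}^\infty|\nu_{n+1}-\nu_n|<\infty$.
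\end{enumerate}
Then $\{x_n\}$ converges strongly to $z$.
\end{theorem}

\begin{proof}
Let $\{h_n\}$ be generated by \eqref{KX} with $u=f(z)$ and $h_0=x_0$. Since $\psi_nI+(1-\psi_n)T$ is nonexpansive,
\[
\begin{aligned}
\|x_{n+1}-h_{n+1}\|&\le\nu_n\rho\|x_n-z\|+(1-\nu_n)\|w_n-h_n\|\\
&\le\bigl(1-(1-\rho)\nu_n\bigr)\|x_n-h_n\|+\nu_n\bigl(\rho\|h_n-z\|+e_n\bigr).
\end{aligned}
\]
By Lemma \ref{scalar}, it suffices to show that $h_n\to z=P_{\Fix(T)}u$. In case (a), this is Theorem \ref{main} with $\delta_n=0$.

In case (b), we verify (D3) by showing that $\|h_n-Th_n\|\to0$. By induction, $\|h_n-z\|\le\max\{\|h_0-z\|,\|u-z\|\}$, so $M=\sup_n\|u-Th_n\|$ is finite. Put
\[
\lambda_n=1-(1-\nu_n)\psi_n,\qquad \tau_n=\nu_n/\lambda_n\in(0,1),\qquad U_nx=\tau_nu+(1-\tau_n)Tx,\qquad g_n=\|h_n-U_nh_n\|.
\]
Then $h_{n+1}=(1-\lambda_n)h_n+\lambda_nU_nh_n$, and so
\[
\begin{aligned}
g_{n+1}&\le\|h_{n+1}-U_nh_n\|+\|U_nh_n-U_nh_{n+1}\|+M|\tau_{n+1}-\tau_n|\\
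&\le(1-\lambda_n)g_n+(1-\tau_n)\lambda_ng_n+M|\tau_{n+1}-\tau_n|
=(1-\nu_n)g_n+M|\tau_{n+1}-\tau_n|.
\end{aligned}
\]
Since $\lambda_n\to1$, the bound $|\tau_{n+1}-\tau_n|\le\lambda_{n+1}^{-1}|\nu_{n+1}-\nu_n|+\nu_n|\lambda_{n+1}^{-1}-\lambda_n^{-1}|$ is a summable term plus $o(\nu_n)$. Lemma \ref{scalar} gives $g_n\to0$, and thus $\|h_n-Th_n\|\le g_n+M\tau_n\to0$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Taking $f\equiv u$ shows that (b) also suffices for \eqref{alg}. This contains the Hilbert space case of the theorem of Kim and Xu \cite{kimxu}.
\item Case (b) covers $\psi_n=\frac1{100(n+1)^2}$ and $\nu_n=\frac1{n+1}$, the parameters of the experiments in \cite{tzl}. For these, $\liminf\psi_n(1-\psi_n)=0$.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:ex}

The two examples below show that (D1) and (D2) alone do not suffice. They also show that $\theta_n\to0$ cannot be weakened to boundedness of $\{\theta_n\}$, whether $\psi_n\to1$ or $\psi_n\to0$. Both kinds of failure are known for non-inertial schemes; see Wang \cite{wang} and Suzuki \cite{suzukireich}, respectively. We take $C=H=\mathbb R$ and $u=1$. In both examples $\Fix(T)=\{0\}$.

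\medskip
\noindent\textbf{Example 3.1.}
Let $Tx=0$, $\nu_n=\frac1{n+3}$, $\psi_n=\frac{n+1}{n+2}$ and $x_{-1}=x_0=\frac12$. Then $x_{n+1}=\nu_n+(1-2\nu_n)w_n$, so $x_n=\frac12$ for all $n$, whatever the $\delta_n$. Conditions (D1) and (D2) hold and $\theta_n\to1$, but the limit is not a fixed point.

\medskip
\noindent\textbf{Example 3.2.}
Let $Tx=-x$ and $\delta_n=0$. Take $\nu_n=\frac1{n+3}$ for odd $n$, $\nu_n=\frac1{(n+3)^2}$ for even $n$, and $\psi_n=\frac{\nu_n}{2(1-\nu_n)}$. Conditions (D1) and (D2) hold and $\theta_n\to2$. The iteration reads $x_{n+1}=\nu_n-(1-2\nu_n)x_n$, so $s_n=(-1)^nx_n-\frac12$ satisfies
\[
s_{n+1}=(1-2\nu_n)s_n-\bigl(1+(-1)^n\bigr)\nu_n .
\]
The last term is summable, and Lemma \ref{scalar} gives $|s_n|\to0$. Hence $x_{2k}\to\frac12$ and $x_{2k+1}\to-\frac12$ from every starting point.

\section{Conclusions}

Strong convergence of the inertial Mann Halpern algorithm follows from the single estimate \eqref{key} and the continuity at $0$ of the distance from the anchor to the $\varepsilon$-fixed points. The same argument identifies the exact condition missing from the statement in \cite{tzl}. The viscosity version follows by comparison with the non-inertial iteration.

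\end{document}
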